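# An almost linear time algorithm for maximum likelihood estimation of hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that maximizes the log-likelihood of a hidden Markov model globally, up to an additive error $\varepsilon$. Its answer is correct on every input. If the $n$ observed symbols come from any finite-state source, its expected running time is $n^{1+\gamma}\,\mathrm{polylog}(n/\varepsilon)$, for every fixed model size, source size and $\gamma>0$. No rank, mixing or identifiability condition is needed, and the model may be misspecified. As a consequence, all hidden Markov models are properly learnable in total variation, in polynomial time whose exponent does not depend on the number of states. In all earlier assumption-free algorithms known to us, the exponent grows with the number of states.

## I. Introduction

We study how fast one can fit a *Hidden Markov Model (HMM)*

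$$x_1\sim\pi,\qquad y_t\sim E(x_t,\cdot),\qquad x_{t+1}\sim T(x_t,\cdot) \tag{1}$$

with $k$ hidden states and $q$ output symbols. The parameter $\theta=(\pi,T,E)$ has $d_0=k+k^2+kq$ coordinates and ranges over a product of simplices $\Theta$. The data are $N\ge1$ nonempty output sequences of total length $n$. We write $Z(\theta)$ for their likelihood, and we look for a global maximizer of $Z$.

**Contribution.** For fixed $k$, $q$ and $\gamma>0$ we compute $\hat\theta$ with $\log Z(\hat\theta)\ge\max_\Theta\log Z-\varepsilon$. The expected running time is $n^{1+\gamma}\,\mathrm{polylog}(n/\varepsilon)$ whenever the data come from a finite-state source. The bound is uniform over all sources with a given number of states, and it covers a single trajectory.

It follows that the law of $H$ outputs of any HMM can be learned to total variation $\tau$ in time $f(k,q,\gamma)(H/\tau^2)^{1+\gamma}$. Learning HMMs is therefore fixed-parameter tractable. The function $f$ is very large, and we do not claim that the algorithm is practical.

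**Motivation.** Likelihood maximization is the third of the three basic problems for HMMs in [21]. The other two, evaluation and decoding, take linear time by dynamic programming. The standard method for the third is the Baum–Welch iteration [6], which may stop at a local optimum. Since $Z$ is a polynomial of degree at most $3n$ in $d_0$ variables, grid search and real algebraic geometry take time $n^{O(d_0)}$. The question is whether this exponent has to grow with the model.

**Related work: learning HMMs.** Abe and Warmuth [1] proved that polynomially many samples suffice, and reduced learning to approximate likelihood maximization. They also showed that the latter is hard when the alphabet is part of the input. When $k$ is part of the input, learning is as hard as noisy parity [20].

Efficient algorithms have needed additional hypotheses. Spectral methods [15], [20] require singular values bounded away from zero. The guarantees for Baum–Welch in [25] require mixing and a good initial point. The algorithms of [16], [19] use conditional queries. Without such hypotheses, window predictors reach average log-loss excess $\delta$ at cost $q^{O(\log k/\delta)}$ [24], and the statistically optimal predictor of [14] takes time $n^{O(k^2+kq)}$.

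**Related work: techniques.** Taylor expansion of a zero-free partition function is Barvinok's method [4]. Analyticity for uniformly positive matrix products is classical [13], [23], but the radius obtained there degenerates as entries approach zero. Li and Schmidt [18] combined low-degree approximation with real algebraic geometry to learn Gaussian mixtures.

Our decomposition into tracks is a quantitative relative of Blackwell's theorem on inhomogeneous chains [7], and it uses the link between determinants and non-colliding walks [17]. The induction on rank resembles width reduction for branching programs [8], [9]. Subdividing until a bounded degree suffices is an idea of Yomdin [26]. We select rows and columns by maximal volume [12] and use the reduced basis Ho–Kalman formula on them, as in [10], [22].

The result thus combines **(1)** a *global* optimum, **(2)** *no condition on the parameters*, and **(3)** *almost linear time*. Section II describes the setting and the algorithm, Section III gives the main result, and Section IV concludes. The two longer proofs are in Section V.

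## II. Problem setup

**Notation.** We write $\|\cdot\|$ for the maximum norm of a vector and the maximum absolute row sum of a matrix. Entries are written $A(x,y)$ and submatrices $A[\alpha,\beta]$, with a colon standing for all indices. The matrix of $r\times r$ minors of a $k\times k$ matrix $A$ is $\Lambda^rA$, and $\Lambda^{k+1}A=0$. We put

$$\Phi_r(A)=\|\Lambda^rA\|/\|A\|^r .$$

Constants in $O(\cdot)$ and constants $c>0$ depend only on $k,q,\gamma$, and they may change between lines. For $\varepsilon\in(0,1]$ let

$$L=\lceil C_0+\log(n/\varepsilon)\rceil,\qquad \rho=L^{-5},$$

where the large constant $C_0$ is chosen last. A quantity is *negligible* if its modulus is at most $e^{-L^2+O(L)}$. A positive matrix or vector is *balanced* if all ratios of its entries are $e^{O(L)}$. Running time counts arithmetic operations, comparisons, exponentials and logarithms of real numbers.

**Preliminaries on the data.** In a *finite-state source*, the pair (next symbol, next state) is drawn from a law that depends only on the current state.

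**Assumption 2.1.** There is a finite-state source with $k_*$ states such that each data sequence is distributed as a prefix, of fixed length, of its output.

Every HMM is such a source. We allow $k_*\ne k$, and the algorithm does not know $k_*$. The source may be reducible, periodic or arbitrarily slow to mix. The assumption is used only for the running time.

**Preliminaries on matrices.** We need four elementary facts.

- **(F1)** $\Lambda^r(AB)=\Lambda^rA\,\Lambda^rB$ and $\|\Lambda^rA\|\le\|A\|^r$.
- **(F2)** If $\|A\|=O(1)$, then for index sets of size $r$,
$$\det A[\alpha,\beta]\det A[\alpha',\beta']=\det A[\alpha,\beta']\det A[\alpha',\beta]+O(\|\Lambda^{r+1}A\|).$$
Indeed, if $\sigma_i$ are the singular values of $A$, then the two largest singular values of $\Lambda^rA$ have product $(\sigma_1\cdots\sigma_{r-1})(\sigma_1\cdots\sigma_{r+1})$.
- **(F3)** If $W=A[\alpha,\beta]$ is invertible of size $r$, then each entry of $A-A[:,\beta]W^{-1}A[\alpha,:]$ has modulus at most $\|\Lambda^{r+1}A\|/|\det W|$. This is the Schur complement formula.
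- **(F4)** A product of positive matrices is balanced if its first and last factors are. Multiplying a positive matrix by a balanced one increases $\Phi_r$ by a factor of at most $e^{O(L)}$. The same bound holds when any matrix is multiplied by a diagonal matrix whose diagonal has balanced moduli.

Given positive matrices $B_s$ and a positive terminal vector, define $h_{s-1}=B_sh_s$ and $D_s=\operatorname{diag}(h_s)$. The matrices $D_{s-1}^{-1}B_sD_s$ are stochastic; this is the *Doob transform*. If $B_s$ is balanced, so is $h_{s-1}$.

We also use two known algorithms.

**Lemma 2.2 ([5]).** Fix the number of variables. Given a Boolean combination of polynomial inequalities with rational coefficients, one can decide whether its solution set is empty, and otherwise approximate a solution. If the set is compact, one can approximate a maximizer of a rational polynomial on it. The time is polynomial in the input size, the degrees and the number of bits requested.

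**Lemma 2.3 ([3]).** Let a finite set span $\mathbb R^d$. With $O(d^2\log d)$ linear optimizations over the set, one can find $d$ of its elements such that every element is a linear combination of them with coefficients in $[-2,2]$.

**Charts.** Let $\Theta'\subset\Theta$ consist of the parameters with all coordinates at least $4^{-L}$. Mixing every probability vector with the uniform one, with weight $\varepsilon/(12n)$, maps $\Theta$ into $\Theta'$. It lowers $\log Z$ by at most $\varepsilon/2$, since $Z$ has nonnegative coefficients and degree at most $3n$. So it suffices to optimize over $\Theta'$.

Pad each sequence with a start symbol and an end symbol. Assign the matrix with $(x,x')$ entry $\pi(x')$ to the start symbol, the matrix with entries $E(x,a)T(x,x')$ to the symbol $a$, and the all-ones matrix to the end symbol. The probability of a sequence is the $(1,1)$ entry of the product of its matrices.

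**Definition 2.4.** An *$r$-chart* of dimension $d$ consists of a polynomial map $\psi:\mathbb R^{d_0}\to\mathbb R^d$, a real affine function $F$, and a partition of each padded sequence into consecutive *blocks*. Each block $s$ carries a $k\times k$ matrix $A_s(z)$ of entire functions on $\mathbb C^d$, real at real points. All blocks but the last of a sequence are called *regular*. We require:

- **(C1)** For every $\theta$, with $z=\psi(\theta)$,
$$Z(\theta)=e^{F(z)}\prod_{\text{sequences}}\Big(\prod_sA_s(z)\Big)(1,1).$$
- **(C2)** $A_s(0)$ is balanced, and $|A_s(z)(x,y)/A_s(0)(x,y)-1|\le1/2$ for complex $\|z\|\le2$.
- **(C3)** $\Phi_{r+1}(A_s(z))\le e^{-L^2}$ for regular blocks and complex $\|z\|\le2$.

The *region* of the chart is $\{\theta\in\Theta':\|\psi(\theta)\|\le1\}$.

The *root charts* have single symbols as blocks, $F=0$, and $\theta_i=\theta_i^0(1+z_i/10)$. Here each $\theta_i^0$ is a power of $10/11$ in $[4^{-L-1},1]$. These $L^{O(1)}$ charts are $k$-charts, and their regions cover $\Theta'$. At the other extreme, a $0$-chart has no regular blocks because $\Phi_1=1$. On such a chart, (C2) makes $\log Z$ holomorphic.

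**Refinement algorithm.** The algorithm replaces an $r$-chart, $r\ge1$, by a family of $(r-1)$-charts, called its children. The obstacle is that $r$ groups of hidden paths may coexist for a long time, with relative weights that are very sensitive to $\theta$. We turn these weights into new coordinates and use boxes that are thin in the sensitive directions.

*Step 1: localization.* Put $p=\lceil kd/\gamma\rceil$ and $\eta=1/\lceil C_1n^{\gamma/(kd)}\rceil$, where $C_1$ is large in terms of $k,d,p$. Perform the remaining steps for every $\bar z\in\eta\mathbb Z^d\cap[-1,1]^d$. Write $z=\bar z+\eta\zeta$ and $\bar A_s=A_s(\bar z)$.

*Step 2: selection.* For consecutive blocks $s,s+1$ of a sequence, choose $r$-element sets $\alpha,o_s,\beta$ that maximize

$$|\det\bar A_s[\alpha,o_s]\,\det\bar A_{s+1}[o_s,\beta]|.$$

Match $o_{s-1}$ to $o_s$ by a bijection that maximizes the product of the corresponding entries of $\bar A_s$. Number the elements $o_s^1,\dots,o_s^r$ so that matched states have equal superscripts. We call $(o_s^j)_s$ *track* $j$. For each state $x$, let $\kappa_s(x)$ be a track $j$ that maximizes

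$$\bar A_s(o_{s-1}^j,x)\,\bar A_{s+1}(x,o_{s+1}^j)\big/(\bar A_s\bar A_{s+1})(o_{s-1}^j,o_{s+1}^j). \tag{2}$$

All ties are broken using a fixed order of the states. Up to renumbering the tracks, the objects in (2) depend only on blocks $s-1,\dots,s+2$. Accordingly, we call $s$ *inner* to a run of blocks $[a,b]$ if $a+1\le s\le b-2$.

*Step 3: lifting.* Define

$$g_{s,j}(\zeta)=\log\frac{(A_sA_{s+1})(o_{s-1}^j,o_{s+1}^j)}{A_{s+1}(o_s^j,o_{s+1}^j)} .$$

By (C2), every summand of the numerator has argument at most $\pi/3$ in absolute value. Hence $g_{s,j}$ is holomorphic, and $g_{s,j}-g_{s,j}(0)=O(1)$, for $\|\zeta\|\le1/\eta$.

Let $m(\zeta)\in\mathbb C^{d'}$ list the monomials of degrees $1,\dots,p$. Let $\ell_{s,j}$ be the affine function for which $\ell_{s,j}(m(\zeta))$ is the Taylor polynomial of $g_{s,j}$ of degree $p$. By Cauchy's estimates, its linear part $\dot\ell_{s,j}$ has coefficients $O(\eta)$, and

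$$g_{s,j}(\zeta)=\ell_{s,j}(m(\zeta))+O(1/n)\qquad(\|\zeta\|\le2). \tag{3}$$

Introduce a new variable $u\in\mathbb C^{d'}$, put $\xi_s=\frac1r\sum_j\dot\ell_{s,j}$, and define the diagonal matrix $\Delta_s$ by

$$\Delta_s(x,x)=\exp\big(\ell_{s,j}(u)-\ell_{s,j}(m(\zeta))-\xi_s(u)\big),\qquad j=\kappa_s(x). \tag{4}$$

When $u=m(\zeta)$, this matrix is $e^{-\xi_s(u)}I$. For $\|\zeta\|,\|u\|\le2$,

$$\text{the entries of }A_s\text{ and }A_s\Delta_s\text{ are those of }\bar A_s\text{ times }1+O(\eta). \tag{5}$$

*Step 4: covering.* For a run $J$ of regular blocks put

$$G_J^{ij}=\sum_{s\text{ inner to }J}(\ell_{s,i}-\ell_{s,j}),$$

and let $\dot G_J^{ij}$ be its linear part. Call $J$ *flat at* $u\in[-1,1]^{d'}$ if $|G_{J'}^{ij}(u)|\le L^2$ for all subruns $J'\subseteq J$ and all $i,j$. Define the norm

$$\|w\|_u=\max\Big\{\|w\|,\ \max_{J\text{ flat at }u}\ \max_{i,j}|\dot G_J^{ij}(w)|\Big\}.$$

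Apply Lemma 2.3 to the functionals in this maximum, multiply the result by $2d'(d'+1)$, and round. We obtain an integer matrix $\Gamma_u$ with entries $O(n)$ such that, for complex $w$,

$$\|w\|_u\le\|\Gamma_uw\|\le O(\|w\|_u). \tag{6}$$

The functionals are differences of prefix sums. A sliding window therefore finds the maximal flat runs, and performs each linear optimization, in time $O(n)$.

Now cover $[-1,1]^{d'}$ greedily by boxes $\{u:\|\Gamma_{u_0}(u-u_0)\|\le\rho\}$. While some point is uncovered, find one by Lemma 2.2 and take a neighbouring point of the grid $2^{-5L}\mathbb Z^{d'}\cap[-1,1]^{d'}$ as the next *center*. By (6), a later center $u'$ and an earlier center $u$ satisfy

$$\|u'-u\|_u\ge c\rho. \tag{7}$$

In particular, the process stops after at most $e^{O(L)}$ centers.

*Step 5: merging.* For each center $u_0$ and each $\zeta_0\in\rho\mathbb Z^d\cap[-1,1]^d$, create a child with coordinates

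$$z'=\rho^{-1}\big(\zeta-\zeta_0,\ \Gamma_{u_0}(u-u_0)\big).$$

Its map $\psi'$ is obtained by substituting $\zeta=(\psi(\theta)-\bar z)/\eta$ and $u=m(\zeta)$.

Cut each sequence from left to right into *pieces*. A piece that starts at block $a$ ends at the first $b$ for which

$$\Phi_r\Big(\prod_{s\text{ inner to }[a,b]}A_s\Delta_s\Big)<e^{-L^2}\quad\text{at }z'=0, \tag{8}$$

or else at the end of the sequence. An empty product is $I$. The matrix of the piece is $R=B_a\cdots B_b$, where $B_s=A_s\Delta_s$ for inner $s$ and $B_s=A_s$ otherwise.

A block of the child consists of $L^2$ consecutive pieces, or fewer at the end of a sequence. Its matrix is the product of their matrices.

## III. Main result

We first show that refinement is correct on every input. The key estimate says that the matrix of a piece hardly varies on the child, however long the piece is.

**Lemma 3.1.** For every piece, all states $x,y$ and all complex $\|z'\|\le2$,
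$$R(z')(x,y)=R(0)(x,y)\,\big(1+O(L^{-3})\big).$$

The proof is deferred to Section V.

**Lemma 3.2.** The children of an $r$-chart are $(r-1)$-charts, and their regions cover its region.

*Proof.* If $\|\psi(\theta)\|\le1$, some $\bar z$ gives $\|\zeta\|\le1$, and then $\|m(\zeta)\|\le1$. Steps 4 and 5 provide a child with $\|\psi'(\theta)\|\le1$.

Property (C1) holds with $F'=F+\sum_s\xi_s(u)$, where the sum runs over the inner indices of all pieces. For (C2), balance follows from (F4). Each entry of a new block is a sum of terms that are positive at $z'=0$. By Lemma 3.1, each term varies by a factor $(1+O(L^{-3}))^{L^2}=1+O(1/L)$.

For (C3), take a regular new block. Its $L^2$ pieces all satisfy (8), so $\Phi_r(R(0))$ is negligible for each of them by (F4). Take the Doob transform of these piece matrices at $z'=0$, with the all-ones terminal vector, and keep the same diagonal matrices for all $z'$.

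Each transformed piece is then within $O(L^{-3})$ of a stochastic matrix with negligible $\Lambda^r$. Its own $\Lambda^r$ therefore has norm at most $e^{-2}$. The transformed product has norm at least $1/2$, and its $\Lambda^r$ has norm at most $e^{-2L^2}$. Undoing the transform gives $\Phi_r\le e^{-2L^2+O(L)}\le e^{-L^2}$. ∎

The randomness of the data enters only through the next lemma, which is also proved in Section V.

**Lemma 3.3.** Under Assumption 2.1, with probability at least $1-k_*e^{-L^2/2}$, every execution of Step 4 in all $k$ rounds of refinement produces at most $L^{O(k_*)}$ centers.

**Theorem 3.4 (Main result).** For all $k,q$ and $\gamma>0$ there is a deterministic algorithm that, given any data and $\varepsilon\in(0,1]$, returns $\hat\theta\in\Theta$ with

$$\log Z(\hat\theta)\ge\max_{\theta\in\Theta}\log Z(\theta)-\varepsilon .$$

Under Assumption 2.1, its running time is at most

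$$n^{1+\gamma}L^{O(k_*)},$$

both in expectation and with probability at least $1-k_*e^{-L^2/2}$.

*Proof.* Refine the root charts $k$ times. By Lemma 3.2, this gives $0$-charts whose regions cover $\Theta'$. Their dimensions and the degrees of their maps $\psi$ are $O(1)$, and the coefficients of $\psi$ are rationals of $O(L)$ bits.

On a $0$-chart, (C1) and (C2) give $\log Z(\theta)=f(\psi(\theta))$. Here $f$ is the sum of an affine function and a function that is holomorphic and $O(n)$ for $\|z\|\le2$. Its Taylor polynomial of degree $O(L)$, with coefficients rounded to $O(L)$ bits, approximates it within $\varepsilon/8$ for $\|z\|\le1$.

Compose this polynomial with $\psi$, maximize it over the region by Lemma 2.2, and keep the best point over all charts. Round that point to an element of $\Theta$ with $O(L)$ bits, at a cost of at most $\varepsilon/4$. Including the restriction to $\Theta'$, the total loss is at most $\varepsilon/2+2\varepsilon/8+\varepsilon/4=\varepsilon$.

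The matrices of a chart are computed by a circuit of $O(n)$ matrix products and exponentials of bounded-degree polynomials. Evaluating this circuit on truncated power series gives all the required Taylor coefficients in time $nL^{O(1)}$.

On the event of Lemma 3.3, a chart has at most $n^{\gamma/k}L^{O(k_*)}$ children. There are then $n^\gamma L^{O(k_*)}$ charts in total, and each costs $nL^{O(k_*)}$. Off that event the time is $e^{O(L)}$, which adds at most $k_*$ to the expectation. ∎

**Corollary 3.5.** Let the data be $N$ independent sequences of length $H$ from an arbitrary $\theta^*\in\Theta$, and take $\varepsilon=1$. With probability at least $1-\delta$, the total variation distance between the laws of $H$ outputs under $\hat\theta$ and $\theta^*$ is at most

$$\frac3N+\sqrt{\frac{2\big(d_0\log(d_0NH+1)+2+\log(1/\delta)\big)}{N}} .$$

Hence, for constant $\delta$ and any $\gamma>0$, accuracy $\tau$ is reached in expected time $f(k,q,\gamma)(H/\tau^2)^{1+\gamma}$.

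*Proof.* This is the standard covering argument. Obtain $\theta'$ from $\theta$ by rounding each coordinate up to a multiple of $1/(d_0n)$ and renormalizing. There are at most $(d_0n+1)^{d_0}$ such points, and $\theta\le(1+1/n)\theta'$ coordinatewise. The laws of one sequence thus satisfy $p_\theta\le e^{3/N}p_{\theta'}$. So their distance is at most $3/N$, and $Z(\hat\theta')\ge e^{-4}Z(\theta^*)$.

For a fixed $\theta'$ at distance $t$ from $\theta^*$,
$$\mathbb E\sqrt{Z(\theta')/Z(\theta^*)}\le(1-t^2)^{N/2}\le e^{-Nt^2/2}.$$
Markov's inequality and a union bound give the first claim. For the second, apply Theorem 3.4 with $\gamma/2$ and absorb the logarithms. ∎

**Discussion.** The exponent of $n$ is optimal up to $\gamma$, since the data have to be read. The bounds contain no mixing time, smallest probability or singular value. The guarantee concerns the likelihood and the output law. The parameters themselves cannot be recovered uniformly, even for two states [2].

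Each refinement increases the dimension of a chart exponentially, so our constants grow like a tower in $k$. Some superpolynomial dependence on $k$ is unavoidable if noisy parity is hard [20].

**Comparison with related results.** Grid search as in [1] and direct use of real algebraic geometry take time $n^{O(k^2+kq)}$, and so does the predictor of [14]. Theorem 3.4 reduces the exponent for likelihood maximization to $1+\gamma$. The spectral algorithms [15], [20] are polynomial in $k$, but they cover only well-conditioned models.

Another way to avoid singular values is to extrapolate a low-rank recursion from short runs, as [11] does for low-rank Markov decision processes. This cannot give an exponent independent of $k$. To see why, take two distinct $k$-point distributions on $[0,1]$ whose first $2k-2$ moments agree. Draw $v$ from one of them, and output independent bits of mean $v/H$. Both processes are $k$-state HMMs. Their probabilities on windows of fixed length differ by $O(H^{-(2k-1)})$, whereas the number of ones among $H$ outputs converges to two different Poisson mixtures.

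## IV. Conclusions and future work

For data from any finite-state source, the likelihood of an HMM of fixed size can be maximized globally in almost linear time. This makes proper learning of arbitrary HMMs fixed-parameter tractable. It remains open whether the dependence on $k$ can be made singly exponential, and whether a fixed exponent is possible for adversarial data. We have counted real operations and have not analysed finite-precision arithmetic.

## V. Remaining proofs

**Proof of Lemma 3.1.** Fix a piece $[a,b]$ and a state $y$. We work on the larger polydisc $\mathcal U=\{\|z'\|\le1/\rho\}$. On $\mathcal U$ we have $\|\zeta\|,\|u\|\le2$, and $\|u-u_0\|_{u_0}\le1$ by (6).

At $z'=0$, let $h_{b-1}$ be column $y$ of $B_b$, and let $h_{s-1}=B_sh_s$. These vectors are balanced. With $D_s=\operatorname{diag}(h_s)$, define for $a\le s<b$

$$Q_s=D_{s-1}^{-1}B_sD_s,\qquad P_s=Q_s|_{z'=0},\qquad \bar P_s=D_{s-1}^{-1}\bar A_sD_s .$$

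The matrices $P_s$ are stochastic. By (5), the entries of $Q_s$, $P_s$ and $\bar P_s$ agree up to factors $1+O(\eta)$. By (C3) and (F4), all three have negligible $\Lambda^{r+1}$. With $v=D_{b-1}^{-1}B_b[:,y]$ we have

$$R(z')(x,y)/R(0)(x,y)=(Q_a\cdots Q_{b-1}v)(x). \tag{9}$$

**Step 1: Most indices are clean.** For $a+2\le s\le b-5$ put

$$\delta_s=1-\|\Lambda^r(P_{s-1}P_sP_{s+1}P_{s+2})\|\in[0,1].$$

Condition (8) fails for $[a,b-1]$. By (F4),
$$\|\Lambda^r(P_{a+1}\cdots P_{b-3})\|\ge e^{-L^2-O(L)}.$$
Applying (F1) to each residue class of $s$ modulo 4 gives $\sum_s\delta_s=O(L^2)$.

Call $s$ *clean* if $\delta_s$ is defined and at most $1/2$. Then $[a,b-1]$ splits into $O(L^2)$ parts. Each part is either a single index or a run of clean indices with $\sum\delta_s\le1$.

In Steps 2–4, $s$ is a clean index.

**Step 2: The selected minors are large.** Let $S_{s-2}$ index a row attaining the norm in the definition of $\delta_s$. Expand the product by (F1). Since minors of stochastic matrices have modulus at most one, there are $r$-sets $S_{s-1},\dots,S_{s+2}$ with $|\det P_i[S_{i-1},S_i]|\ge c$ for $s-1\le i\le s+2$. As $\eta$ is small, the same holds for $\bar P_i$.

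Write $e_i(\alpha,\beta)=|\det\bar P_i[\alpha,\beta]|$. Fix $i\in\{s-1,s,s+1\}$, and let $(\alpha,o_i,\beta)$ be the triple selected by the algorithm. The objective it maximized at a triple $(\alpha,S,\beta)$ is $e_i(\alpha,S)e_{i+1}(S,\beta)$ times a weight. This weight depends only on $\alpha$ and $\beta$, and it varies by a factor $e^{O(L)}$. Hence $V=e_i(\alpha,o_i)e_{i+1}(o_i,\beta)$ satisfies

$$V\ge e^{-O(L)},\qquad V\ge e_i(\alpha,S_i)\,e_{i+1}(S_i,\beta).$$

Two applications of (F2) now give

$$V\,e_i(S_{i-1},S_i)\,e_{i+1}(S_i,S_{i+1})\le V\,e_i(S_{i-1},o_i)\,e_{i+1}(o_i,S_{i+1})+\text{negligible}.$$

Dividing by $V$ shows that $e_i(S_{i-1},o_i)\ge c$ and $e_{i+1}(o_i,S_{i+1})\ge c$. For $i\in\{s,s+1\}$, (F2) also gives

$$e_i(o_{i-1},o_i)\,e_i(S_{i-1},S_i)=e_i(o_{i-1},S_i)\,e_i(S_{i-1},o_i)+\text{negligible},$$

so $e_i(o_{i-1},o_i)\ge c$. With rows and columns ordered by track, put

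$$W_i=Q_i[o_{i-1},o_i],\qquad Y_s=(Q_sQ_{s+1})[o_{s-1},o_{s+1}].$$

It follows that $W_s$ and $W_{s+1}$ have determinants of modulus at least $c$, and bounded inverses, on $\mathcal U$. Scaling rows and columns does not change which bijection has the largest product, and that product is at least $e_i(o_{i-1},o_i)/r!$. So the diagonal entries of $W_s$, $W_{s+1}$ and $Y_s$ have modulus at least $c$.

**Step 3: The tracks are almost closed.** Start $r$ independent walkers at the states of $S_{s-2}$, and move them by $P_{s-1},\dots,P_{s+2}$. A determinant of a nonnegative matrix is bounded in modulus by its permanent. So the walkers occupy distinct states at all four times with probability at least $1-\delta_s$. For the same reason, they occupy $o_{s-1}$ after the first move with probability at least $c$.

Given the latter event, the walkers at $o_{s-1}^i$ and $o_{s-1}^j$, where $i\ne j$, meet at $o_{s+1}^j$ with probability $Y_s(i,j)Y_s(j,j)$, evaluated at $z'=0$. Hence $Y_s(i,j)=O(\delta_s)$ at $z'=0$. There we also have $Y_s(i,j)\ge W_s(i,i)W_{s+1}(i,j)$. By (5), on all of $\mathcal U$,

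$$Y_s(i,j)=O(\delta_s),\qquad W_{s+1}(i,j)=O(\delta_s)\qquad(i\ne j). \tag{10}$$

Next put $t_j(x)=\bar P_s(o_{s-1}^j,x)\bar P_{s+1}(x,o_{s+1}^j)$. The ratio (2) is unchanged by the Doob transform. So $\kappa_s(x)=i\ne j$ implies $t_j(x)=O(t_i(x))$. Regrouping four factors gives

$$t_i(x)t_j(x)\le(\bar P_s\bar P_{s+1})(o_{s-1}^i,o_{s+1}^j)\,(\bar P_s\bar P_{s+1})(o_{s-1}^j,o_{s+1}^i)=O(\delta_s^2).$$

Therefore

$$t_j(x)=O(\delta_s)\quad\text{whenever }\kappa_s(x)\ne j. \tag{11}$$

**Step 4: An almost diagonal realization.** For $i\in\{s,s+1\}$ put

$$\hat Q_i=Q_i[:,o_i]\,W_i^{-1}\,Q_i[o_{i-1},:],\qquad M_s=Y_sW_{s+1}^{-1}.$$

By (F3), $Q_i-\hat Q_i$ is negligible. By (10), $M_s$ is within $O(\delta_s)$ of the diagonal matrix with entries

$$\frac{Y_s(j,j)}{W_{s+1}(j,j)}=\frac{h_s(o_s^j)}{h_{s-1}(o_{s-1}^j)}\cdot\frac{(A_s\Delta_sA_{s+1})(o_{s-1}^j,o_{s+1}^j)}{A_{s+1}(o_s^j,o_{s+1}^j)} .$$

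By (11), replacing every diagonal entry of $\Delta_s$ by the value (4) for track $j$ changes this by $O(\delta_s)$. With (3) we obtain

$$M_s=\operatorname{diag}\big(\mu_{s,j}(u)\big)+O(\delta_s+1/n),\qquad \mu_{s,j}(u)=\frac{h_s(o_s^j)}{h_{s-1}(o_{s-1}^j)}\,e^{\ell_{s,j}(u)-\xi_s(u)} .$$

By Step 2 and (5), $|\mu_{s,j}|$ lies between two positive constants.

At $z'=0$, the row sums of $\hat Q_{s+1}$ are one up to a negligible error. The same then holds for $Q_{s+1}[:,o_{s+1}]W_{s+1}^{-1}$, and hence for $M_s$. It follows that

$$\log\mu_{s,j}(u_0)=O(\delta_s+1/n), \tag{12}$$

and so, on $\mathcal U$,

$$M_s=\operatorname{diag}\Big(e^{(\dot\ell_{s,j}-\xi_s)(u-u_0)}\Big)+O(\delta_s+1/n). \tag{13}$$

**Step 5: Products over clean runs are bounded.** Let $[s_1,s_2]$ be one of the clean runs from Step 1. Sum (12) over any subrun, and subtract the results for two tracks. The terms $\xi_s$ cancel. The terms with $h$ telescope to $O(L)$, because the vectors $h_s$ are balanced. Thus the run of blocks $[s_1-1,s_2+2]$ is flat at $u_0$.

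Since $\|u-u_0\|_{u_0}\le1$ and $\xi_s$ is the average of the $\dot\ell_{s,j}$, every product of consecutive diagonal matrices in (13) has norm at most $e$.

We use the following inequality, obtained by expanding the product. If all products of consecutive matrices $X_i$ have norm at most $C\ge1$, then

$$\Big\|\prod_i(X_i+N_i)\Big\|\le C\exp\Big(C\sum_i\|N_i\|\Big). \tag{14}$$

By (13) and (14), all products of consecutive $M_s$ in the run are $O(1)$. For $s_1\le s\le s'\le s_2$,

$$\hat Q_s\cdots\hat Q_{s'}=Q_s[:,o_s]\,W_s^{-1}\,M_s\cdots M_{s'-1}\,Q_{s'}[o_{s'-1},:],$$

so these products are $O(1)$ as well. A second application of (14) gives $\|Q_{s_1}\cdots Q_{s_2}\|=O(1)$ on $\mathcal U$.

**Step 6: Conclusion.** The right side of (9) is now grouped into $O(L^2)$ holomorphic factors, each of norm $O(1)$ on $\mathcal U$. At $z'=0$ the matrix factors are stochastic and $v$ is the all-ones vector. By the Schwarz lemma, each factor moves by $O(\rho)$ for $\|z'\|\le2$. Hence (9) equals $1+O(\rho L^2)=1+O(L^{-3})$. ∎

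**Proof of Lemma 3.3.** Call a set of finite words *hereditary* if it contains the empty word and every contiguous subword of each of its members. The next lemma shows that, along the output of a finite-state source, hereditary sets behave in only polylogarithmically many ways.

**Lemma 5.1.** Let $b_1b_2\cdots$ be the output of a source with $K$ states over a countable alphabet. Let $\mathcal F$ be a finite family of hereditary sets, and let $\nu,B$ be positive integers. Then $\mathcal F$ can be partitioned into at most $(1+\log_2(\nu+1))^K$ *types* so that the following holds with probability at least $1-2(\nu+1)K|\mathcal F|2^{-B}$.

If $\mathcal A,\mathcal A'\in\mathcal F$ have the same type, then every contiguous subword of $b_1\cdots b_\nu$ that belongs to $\mathcal A$ splits into at most $8BK$ segments, each of which belongs to $\mathcal A'$ after its last symbol is deleted.

*Proof.* Let $X_t$ be the state after $t$ symbols. For the source started at $x$, let $V$ count the times $t\ge0$ with $X_t=x$ and $b_1\cdots b_t\in\mathcal A$. Let $m_x(\mathcal A)$ be the largest $m\le\nu+1$ with $\mathbb P_x(V\ge m)\ge1/2$. It is at least one. The type of $\mathcal A$ is the vector $(\lfloor\log_2m_x(\mathcal A)\rfloor)_x$.

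We exclude two events for each time $s\le\nu$, each state $x$ and each $\mathcal A\in\mathcal F$. Write $m=m_x(\mathcal A)$.

The first event is considered only if $m\le\nu$. It is that $X_s=x$, the source returns to $x$ at least $Bm$ more times, and the word emitted from time $s$ until the $Bm$-th return belongs to $\mathcal A$. Each group of $m$ returns is completed with a word in $\mathcal A$ with conditional probability below $1/2$. By heredity and the strong Markov property, the event has probability at most $2^{-B}$.

For the second event, parse the output after time $s$ greedily into shortest words outside $\mathcal A$; a segment may be infinite. Call a segment that starts in state $x$ *long* if it visits $x$ at least $m$ times, counting its starting time but not its ending time. Given the past, such a segment is long with probability at least $1/2$. The event is that at least $8B$ segments start in $x$ and fewer than $2B$ of the first $8B$ are long. By Hoeffding's inequality, its probability is at most $e^{-B}$.

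Suppose that none of these events occurs, and let $b_{s+1}\cdots b_t\in\mathcal A$ with $t\le\nu$. Then $x$ is visited at most $Bm_x(\mathcal A)$ times during $[s,t]$. Parse this word greedily using $\mathcal A'$. If $8B$ complete segments started in $x$, they would contain at least $2Bm_x(\mathcal A')>Bm_x(\mathcal A)$ visits, which is impossible. So there are at most $(8B-1)K$ complete segments, and at most one remaining segment, which lies in $\mathcal A'$. ∎

The charts depend on the data, so we apply Lemma 5.1 to every possible chart. A chart is specified by its *description*: the root $\theta^0$ and the tuple $(\bar z,\zeta_0,u_0,\Gamma_{u_0})$ of each refinement. Only $e^{O(L)}$ descriptions are possible.

Fix a description. Add to the source one state that emits the start symbol, and let the source run forever. Apply the rules of Steps 2, 3 and 5 to this infinite output, ending a piece by force after $n+3$ blocks. The rules are well defined, because they use only values and derivatives at real points where all matrices are positive.

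The end of a piece and its matrix are determined by the blocks of that piece. By induction and the strong Markov property, the blocks at each level are the output of a source with $k_*+1$ states. The regular blocks of a data sequence form a prefix of this output, of length at most $n+1$.

Fix also $\bar z$. For each grid point $u$, the words of blocks that are flat at $u$ form a hereditary set. Apply Lemma 5.1 to these $e^{O(L)}$ sets with $\nu=n+1$ and $B=L^2$. Take a union bound over descriptions, points $\bar z$ and data sequences. The total failure probability is at most

$$k_*e^{O(L)}2^{-L^2}\le k_*e^{-L^2/2}.$$

Suppose that no failure occurs, and consider an execution of Step 4. Let $u,u'$ be centers of the same type, and let $J$ be flat at $u$. Then $J$ contains $O(k_*L^2)$ disjoint runs that are flat at $u'$, and all but $O(k_*L^2)$ inner indices of $J$ are inner to one of them. Each leftover index contributes $O(\|w\|)$ to $\dot G_J^{ij}(w)$. It contributes $O(L)$ to $G_J^{ij}(u')$, because the blocks are balanced. Hence

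$$\|w\|_u\le O(k_*L^2)\,\|w\|_{u'},\qquad \|u'-u\|_u=O(k_*L^4),$$

and the same holds with $u$ and $u'$ exchanged.

Fix one center $u$ of a given type. In the norm $\|\cdot\|_u$, all centers of that type lie in a ball of radius $O(k_*L^4)$. By (7), their mutual distances are at least $c\rho/(k_*L^2)$. Comparing volumes in dimension $d'=O(1)$ bounds their number by $(k_*L)^{O(1)}$. There are $L^{O(k_*)}$ types, which proves the lemma. ∎
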